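# Probability Estimation from Few Bits in the Rare-Events Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider two independent i.i.d. strings of length $n$ whose unknown distributions give every symbol a probability between $\check c/n$ and $\hat c/n$. Wagner, Viswanath, and Kulkarni showed that the normalized log-probability of the second (test) string under the distribution of the first (training) string can be estimated consistently. We determine how accurately this can be done when the training string is reduced to $B$ bits. Suppose that $\check c<\hat c$ are known, that common randomness is free, and that $B$ is large with $\log^2B\,\log\log B\le\log n$. Then the minimax error at confidence $3/4$ is within constant factors of

$$B^{-\kappa}(\log B)^{2\kappa-1}(\log\log B)^{\kappa},\qquad \kappa=\frac2\pi\arctan\sqrt{\check c/\hat c}.$$

The lower bound holds even if the holders of the two strings interact. If instead the test string is reduced to $B\le n$ bits, the error decays more slowly than any power of $B$. The same results hold for the relative entropy between the two sources.

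## I. Introduction

In the rare-events regime the alphabet grows in proportion to the data, and a typical symbol is seen a bounded number of times. The source distribution therefore cannot be learned. Wagner, Viswanath, and Kulkarni [1] proved that a training string nevertheless suffices to estimate the normalized log-probability that its source assigns to a test string.

Their estimator looks up the training count of every test symbol, so it keeps a table whose size is proportional to $n$. We ask how far this table can be shrunk, and we answer with a lower bound and a matching construction.

### A. Storing a Language Model

Think of the symbols as words. A summary is computed once from a corpus and is later used to score a document. If the word probabilities were known, a $B$-bit random sample of them would give the score to within order $B^{-1/2}$.

Only counts are available, however, and substituting counts for probabilities leaves a bias that does not vanish. The estimator of [1] removes the bias with an alternating sum, which puts large weights on the few words that have unusually high counts. These weights amplify whatever noise the summary introduces. The best balance between bias and noise turns out to be set by an extremal problem for analytic functions on a slit disc.

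### B. Contributions of this Paper

We assume that the bounds $\check c<\hat c$ are known, we do not charge for common randomness, and we require the stated accuracy with probability $3/4$. Let $\delta(B)$ be the rate displayed in the abstract. For large $B$, and for both the sequence probability and the relative entropy, we show that

- every protocol that exchanges $B\le\sqrt n$ bits, in any number of rounds, has error at least a constant times $\delta(B)$;
- one $B$-bit summary of the training string attains error $O(\delta(B))$ if $\log^2B\log\log B\le\log n$, and error $B^{-\kappa+o(1)}$ if $\log B\log\log B=o(\log n)$; and
- the best summary of the test string in $B\le n$ bits has error $\exp(-\Theta(\log B/\log\log B))$, with a constant in the exponent that we identify.

Since $\kappa<1/2$, not knowing the distribution changes the exponent of the tradeoff between size and accuracy, even as $n\to\infty$. The choice of which string to compress decides whether there is a power law at all.

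### C. Connections to the Literature

Ohannessian, Tan, and Dahleh [2] extended the single-sequence consistency results of [1] to a broad class of functionals. Optimal large-alphabet estimators are known for entropy [3]–[5] and for divergence [6], [7]. These works allow unrestricted access to the data. We take from [4], [5] the pairing of polynomial estimators with priors that have matching moments.

The closest result under a bit constraint is due to Lyu and Huang [8], who determine the sample complexity of streaming entropy estimation over all distributions on a given alphabet. There, $S$ bits support polynomial approximation of degree of order $\log S$. In the rare-events class the approximation error is exponential in the degree, so an unspecified constant in such a relation would leave the exponent $\kappa$ undetermined. Like [8], we control noise through the absolute sum of the coefficients, and we use an atom shared by both priors to bound a likelihood ratio.

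Inference from remotely held samples goes back to Ahlswede and Csiszár [9]. Two-party distribution testing is studied in [10], and estimation when each party knows its own distribution in [11]. Hadar, Liu, Polyanskiy, and Shayevitz [12], building on [13], showed that $B$ interactive bits determine a correlation to within order $B^{-1/2}$. We follow their reduction to a single-letter inequality, but we need a new inequality that involves the sub-Gaussian norm of the likelihood ratio. Raginsky [14, Theorem 3.7] gave a bound of this kind for one-way communication. Its extension to interaction is not automatic, since interaction saves a logarithmic factor in a related problem [15].

Complex analysis has been used to balance bias against coefficient size in population recovery and species problems [16]–[18]. The conformal map that we use is classical. Our result on compressing the test string uses the usual Chebyshev argument, and its constant also appears in sample-size bounds for Poisson mixtures [19].

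### D. Outline

Section II gives the model and solves the underlying extremal problem. Section III contains the lower bound, and Section IV the matching summary. Section V treats summaries of the test string. Short proofs appear in the text, and the remaining ones are in Appendices A through D.

## II. The Two-Sequence Model with Limited Communication

Fix $0<\check c<\hat c$. Logarithms are natural unless marked otherwise. The letters $c$ and $C$ denote positive constants that depend only on $\check c$ and $\hat c$ and may change from line to line. The same applies to the constants implicit in $\asymp$ and in the word "large."

**Definition 1.** *Let $\mathcal M_n$ be the set of triples $(A,p,q)$ in which $A$ is a finite set of positive integers and $p,q$ are distributions on $A$ with*

$$\check c/n\le p(a),\,q(a)\le\hat c/n\qquad\text{for all }a\in A.$$

This is the model of [1, Sec. V] at a fixed block length. The training string $\mathbf X$ and the test string $\mathbf Y$ are independent, have length $n$, and are i.i.d. from $p$ and $q$, respectively. The *target* is either

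$$\xi=\frac1n\log p(\mathbf Y)+\log n\qquad\text{or}\qquad D(q\|p).$$

Every theorem below holds for both targets.

A training terminal holds $\mathbf X$ and a test terminal holds $\mathbf Y$. They know $n,\check c,\hat c$ and share unlimited randomness that is independent of the strings. In a *$B$-bit protocol* they exchange at most $B$ bits, with each speaker determined by the earlier bits and the randomness. A terminal designated in advance then outputs an estimate. A *forward* protocol has a single message, sent by the training terminal, and the receiver outputs. A *reverse* protocol has the roles exchanged.

**Definition 2.** *A protocol has accuracy $\epsilon$ if, for every member of $\mathcal M_n$, its output is within $\epsilon$ of the target with probability at least $3/4$. The infimal accuracies of general, forward, and reverse $B$-bit protocols are denoted by $\varepsilon^{\leftrightarrow}(n,B)$, $\varepsilon^{\rightarrow}(n,B)$, and $\varepsilon^{\leftarrow}(n,B)$.*

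### A. An Extremal Problem

Write

$$r=\frac{\check c}{\hat c},\qquad \theta=\arctan\sqrt r,\qquad \kappa=\frac{2\theta}{\pi},\qquad \delta(B)=\frac1{\log B}\left(\frac{\log^2B\,\log\log B}{B}\right)^{\kappa}.$$

The number $2\kappa$ is the harmonic measure of the unit circle, seen from the origin, in the unit disc slit along $[r,1)$. The slit is the range of $np(a)/\hat c$, and the origin is the singularity of the logarithm.

For real $N\ge3$, let $\beta(N)=e^{\pi N/2}N^2\log N$. For large $B$,

$$\beta(N)\asymp B\quad\text{implies}\quad N\asymp\log B\quad\text{and}\quad e^{-\theta N}/N\asymp\delta(B).\tag{1}$$

The first proposition approximates the logarithm by a polynomial with small coefficients.

**Proposition 1.** *Let $N\ge3$, $1/N\le\eta\le1/2$, and $d=\lceil N/\eta\rceil$. There is a real polynomial $g(z)=\sum_{j=0}^dg_jz^j$ such that*

$$\max_{r\le z\le1}|g(z)-\log z|\le C\,\frac{e^{(\eta-\theta)N}}{N},\qquad \sum_{j=1}^d|g_j|\sqrt{j+N}\le Ce^{(\eta-\theta+\pi/4)N}.$$

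The second is its dual. It supplies a perturbation that moves the mean of the logarithm while barely changing any Poisson probability.

**Proposition 2.** *For large $N$ there is a signed measure $\Delta$ on $[\check c,\hat c]$, with total mass zero and total variation $\|\Delta\|\le1$, such that*

$$\left|\int\log x\,d\Delta\right|\ge c\,\frac{e^{-\theta N}}N\tag{2}$$

*and, for every integer $j\ge0$,*

$$\left|\int(x/\hat c)^je^{-x}\,d\Delta\right|\le C\,\frac{e^{-\pi N/4}}{\sqrt N}\min\left(1,\frac{j+1}N\right).\tag{3}$$

*The constants and the threshold for $N$ are uniform for $\check c$ in a compact subset of $(0,\hat c)$.*

## III. A Lower Bound for Every Protocol

We first turn an estimator into a test of independence. Let $\check c_n=(1+2n^{-1/3})\check c$. Given a signed measure $\Delta$ on $[\check c_n,\hat c]$ with mass zero and $\|\Delta\|\le1$, form a probability measure $\mu$ by adding to $|\Delta|/4$ an atom of mass $1/4$ at $\check c_n$ and an atom carrying the remaining mass at $\hat c$. For $j\ge0$ put

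$$f(j)=\int\frac{x^je^{-x}}{j!}\,d\mu,\qquad s(j)=\frac1{4f(j)}\int\frac{x^je^{-x}}{j!}\,d\Delta.$$

Then $|s|\le1$ and $E_f[s]=0$. The atom at $\hat c$ has mass at least $1/2$, so

$$\frac{e^{-\hat c}}2\,\frac{\hat c^j}{j!}\le f(j)\le\frac{\hat c^j}{j!}.\tag{4}$$

For $v\in\{0,1\}$ define

$$P_v(j,u)=\tfrac12f(j)\bigl(1+v\,u\,s(j)\bigr),\qquad u=\pm1.\tag{5}$$

In the *testing problem*, the pairs $(Z_a,U_a)$, $1\le a\le k$, are i.i.d. from $P_v$. The training terminal holds $\mathbf Z$, the test terminal holds $\mathbf U$, and the goal is to identify $v$.

**Proposition 3.** *Let $n$ be large, and suppose that $\Gamma:=|\int\log x\,d\Delta|\ge n^{-1/4}$. If a $B$-bit protocol has accuracy $c\Gamma$, then for some $k$ a $B$-bit protocol of the same type solves the testing problem with error probability at most $0.3$ under each hypothesis.*

The next result limits all such tests, however large $k$ is.

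**Proposition 4.** *There is an absolute constant $C_0$ with the following property. Let $f$ be any distribution on the nonnegative integers, and let $s$ satisfy*

$$|s|\le\tfrac14,\qquad E_f[s]=0,\qquad E_f[\exp(s^2/\sigma^2)]\le2,$$

*where $\sigma^2\le1/C_0$. For every $k$ and every $B$-bit protocol for the testing problem (5), the laws $P_1^\Pi$ and $P_0^\Pi$ of the transcript satisfy*

$$D(P_1^\Pi\|P_0^\Pi)\le C_0\,\sigma^2B.$$

**Theorem 1.** *If $B$ is large and $n\ge B^2$, then $\varepsilon^{\leftrightarrow}(n,B)\ge c\,\delta(B)$.*

*Proof:* Choose $N$ so that $\beta(N)=C_1B$, where the constant $C_1$ is fixed below. Apply Proposition 2 on $[\check c_n,\hat c]$. Passing to this interval changes $\theta$ by $O(n^{-1/3})=o(1/N)$. Hence (1) and (2) give $\Gamma\ge c\,\delta(B)$, which exceeds $B^{-1/2}\ge n^{-1/4}$ for large $B$.

Let $\lambda_j=(j+1)\log(j+2)$. By (3) and (4),

$$s(j)^2\le C\,\frac{e^{-\pi N/2}}N\min\left(1,\frac{j+1}N\right)^2\le C\,\frac{\lambda_j}{\beta(N)}.$$

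For $j+1\ge N$, the second inequality uses $\lambda_j\ge N\log N$. For $j+1<N$, it uses the monotonicity of $t/\log(t+1)$. The first inequality also gives $|s|\le1/4$ for large $N$.

By (4), $E_f[e^{\lambda_j/2}]\le C$. Jensen's inequality then gives $E_f[e^{c\lambda_j}]\le2$ for a small enough $c$. Proposition 4 therefore applies with $\sigma^2=C/\beta(N)$.

Suppose that some protocol had the accuracy required by Proposition 3. Append the decision of the resulting test to its transcript. The two transcript laws are then at total variation distance at least $0.4$. Pinsker's inequality gives

$$0.32\le C\,(B+1)/(C_1B),$$

which is false when $C_1$ is large enough. □

In the proof of Proposition 3 the alphabet is fixed and $q$ is a function of $\mathbf U$. Theorem 1 thus remains true if both terminals know $A$ and the test terminal knows $q$.

## IV. Summarizing the Training String

### A. Sampling without Naming Symbols

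Naming a symbol takes about $\log n$ bits, which may exceed the entire budget. The following device avoids names and needs no knowledge of the alphabet. It combines exponential clocks, as in [20], with random signs, as in [21]. We use Elias's prefix code [22], which describes an integer $J\ge0$ in at most $1+2\log_2(1+J)$ bits.

**Lemma 1.** *Suppose that a sender holds a probability vector $(\pi_a)$ and a receiver holds a real vector $(v_a)$, both finitely supported. Using common randomness, the sender can transmit a prefix-free message of expected length at most $2+2\log_2(1+n\sum_a\pi_a^2)$, from which the receiver computes $V$ with*

$$E[V]=\sum_a\pi_av_a,\qquad E[V^2]\le\sum_a\pi_av_a^2+\frac1n\sum_av_a^2.$$

*Proof:* Give each positive integer $a$ a unit exponential variable $T_a$ and a uniform sign $\sigma_a$, all independent. Let $a^*$ minimize $T_a/\pi_a$ over the support of $\pi$. Then $a^*$ has law $\pi$, and the minimum $T$ is a unit exponential independent of $a^*$. Send $J=\lfloor nT_{a^*}\rfloor$ and $\sigma_{a^*}$. Since $E[J]\le n\sum_a\pi_a^2$, Jensen's inequality gives the length bound.

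The receiver computes

$$V=\sigma_{a^*}\sum_b\sigma_bv_b\,1(\lfloor nT_b\rfloor=J).$$

Given the clocks, $V$ has mean $v_{a^*}$ and second moment $\sum_bv_b^2\,1(\lfloor nT_b\rfloor=J)$. Given $(a^*,T)$, each $T_b$ with $b\ne a^*$ is a shifted unit exponential. It therefore satisfies $\lfloor nT_b\rfloor=J$ with probability at most $1/n$. □

Let $K_a$ and $M_a$ be the numbers of occurrences of $a$ in $\mathbf X$ and $\mathbf Y$. We will often use the bounds $|A|\le n/\check c$ and $E[M_a^2]\le C$.

**Example 1.** Suppose that the training terminal knows $p$. For $a\in A$, put $w_a=\log(enp(a)/\check c)$, $W=n^{-1}\sum_aw_a$, and $\pi_a=w_a/(nW)$. Then

$$\xi=\log(\check c/e)+W\sum_a\pi_aM_a.$$

Both $W$ and $n\sum_a\pi_a^2$ are bounded. Sending $W$ to precision $1/B$, followed by $\lceil cB\rceil$ independent messages from Lemma 1, gives accuracy $CB^{-1/2}$.

### B. An Optimal Summary

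When $p$ is unknown, we estimate the powers of $z_a=np(a)/\hat c$. Write $(t)_j=t(t-1)\cdots(t-j+1)$ and

$$w_{j,a}=\frac{n^j}{(n)_j}\,\frac{(K_a)_j}{\hat c^{\,j}},\qquad S_j=\frac1n\sum_aM_aw_{j,a},\qquad j\ge1.$$

Then $E[w_{j,a}]=z_a^j$. Define $w'_{j,a}$ in the same way from $M_a$. A polynomial $g$ of degree at most $d$ yields the statistics

$$\tilde\xi=\log\hat c+g_0+\sum_{j=1}^dg_jS_j,\qquad \tilde\zeta=\log\hat c+g_0+\frac{\hat c}n\sum_{j=1}^dg_j\sum_aw'_{j+1,a}.\tag{6}$$

These estimate $\xi$ and $\zeta=\sum_aq(a)\log(nq(a))$, and $\tilde\zeta-\tilde\xi$ estimates $D(q\|p)$. The test terminal can compute $\tilde\zeta$ alone, so only the $S_j$ require communication.

**Definition 3.** *Let $\beta(N)=B$, take $g$ from Proposition 1, and set $G=\sum_{j\ge1}|g_j|\sqrt{j+N}$. For each $j\ge1$ with $g_j\ne0$, let $W_j=n^{-1}\sum_aw_{j,a}$. The summary contains the Elias code of $\lfloor BW_j\rfloor$. If this integer is positive, it also contains*

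$$m_j=\left\lceil\frac{c_0B}{\log N}\cdot\frac{|g_j|}{G\sqrt{j+N}}\right\rceil$$

*independent messages from Lemma 1, with $\pi_a=w_{j,a}/(nW_j)$. The summary is cut off after $B$ bits.*

The test terminal decodes with $v_a=M_a$ and averages the $m_j$ results. It multiplies the average by $\lfloor BW_j\rfloor/B$ to obtain $\hat S_j$, taking $\hat S_j=0$ if the multiplier is zero. Substituting $\hat S_j$ for $S_j$ in (6) gives the estimate $\hat\xi$. The small constant $c_0$ and the parameter $\eta$ of Proposition 1 are chosen in Appendix C.

**Theorem 2.** *If $B$ is large and $\log B\log\log B\le c\log n$, then*

$$\varepsilon^{\rightarrow}(n,B)\le C\,\delta(B)\exp\left(C\,\frac{\log^2B\,\log\log B}{\log n}\right).$$

Theorems 1 and 2 together give the main result.

**Corollary 1.** *If $B$ is large and $\log^2B\log\log B\le\log n$, then*

$$\varepsilon^{\leftrightarrow}(n,B)\asymp\varepsilon^{\rightarrow}(n,B)\asymp\delta(B).$$

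*If $B\to\infty$ and $\log B\log\log B=o(\log n)$, then both errors equal $B^{-\kappa+o(1)}$.*

**Example 2.** Fix a small $\epsilon$ and let $n\to\infty$. The number of bits needed for accuracy $\epsilon$ has order

$$\epsilon^{-1/\kappa}\,(\log(1/\epsilon))^{2-1/\kappa}\,\log\log(1/\epsilon).$$

When the symbol probabilities may vary by a factor of $3$, the exponent $1/\kappa$ is exactly $3$. For a factor of $100$ it is about $15.8$. With $p$ known, $O(\epsilon^{-2})$ bits suffice in both cases.

## V. Summarizing the Test String

The summary above concentrates on symbols with high training counts. The test terminal cannot tell which symbols these are, and this rules out a power law in the reverse direction.

**Theorem 3.** *Let $\rho=(1+\sqrt r)/(1-\sqrt r)$. As $B\to\infty$, uniformly over $n\ge B$,*

$$\varepsilon^{\leftarrow}(n,B)=\exp\left(-(\log\rho+o(1))\,\frac{\log B}{\log\log B}\right).$$

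A reverse protocol can simulate any scheme that reduces each string separately to $B$ bits and then compares the two summaries. For long strings, every such scheme therefore needs a number of bits that is superpolynomial in $1/\epsilon$.

## Appendix A: The Slit Disc

Let $\mathbb D$ be the open unit disc and let $\Omega=\mathbb D\setminus[r,1)$. The map

$$\omega(z)=\frac{r-z}{1-rz}$$

is an automorphism of $\mathbb D$ that takes $[r,1)$ onto $(-1,0]$. Using principal branches, define

$$\psi(z)=\arctan\sqrt{\omega(z)}\quad(z\in\Omega),\qquad \tau(t)=\operatorname{artanh}\sqrt{-\omega(t)}\quad(r\le t<1).$$

The square root of $\omega$ maps $\Omega$ onto the right half of $\mathbb D$. It follows that $0<\operatorname{Re}\psi<\pi/4$ on $\Omega$, and that $\operatorname{Re}\psi=\pi/4$ on the unit circle away from $1$. Also $\psi(0)=\theta$. On the slit, $\psi$ has boundary value $-i\tau$ from above and $i\tau$ from below. Differentiation gives

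$$\psi'(z)=-\frac{1-r}{2(1-z)(1-rz)\sqrt{\omega(z)}},\qquad \tau'(t)=\frac{1-r}{2(1-t)\sqrt{(t-r)(1-rt)}}.\tag{7}$$

All estimates in this appendix are uniform for $r$ in a compact subset of $(0,1)$.

*Proof of Proposition 1:* Put $\lambda=1-\eta$, $r'=\lambda r$, and $\theta'=\arctan\sqrt{r'}$. Then $r/2\le r'\le r$ and $\theta'\ge\theta-\eta$. In this proof, $\omega,\psi,\tau$ are formed with $r'$ in place of $r$.

The function $\Phi=\cosh(N\psi)$ is even in $\sqrt\omega$, so it extends analytically to $\mathbb D$. On the slit it equals $\cos(N\tau)$, and $\Phi(0)\ge e^{\theta'N}/2$. Set

$$\Psi(z)=\frac{(1-z)\Phi(z)}{\Phi(0)}=1+\sum_{j\ge1}\Psi_jz^j,\qquad H=e^{(\pi/4-\theta')N}.$$

The coefficients are real, and $|\Psi|\le4H$ on $\mathbb D$.

Where $|\omega|\ge1/4$, (7) gives $|(1-z)\psi'|\le1$, and hence $|\Psi'|\le CNH$. The maximum principle extends this bound to the rest of $\mathbb D$. By Parseval's identity,

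$$\sum_{j\ge1}(N^2+j^2)\Psi_j^2\le CN^2H^2.$$

On $|z|=1/2$ we have $\operatorname{Re}\psi\le\pi/4-c_1$ for some $c_1>0$. Cauchy's estimate gives $|\Psi_j|\le C2^je^{-c_1N}H$. Use this for $j\le c_1N$ and the Cauchy–Schwarz inequality for $j>c_1N$ to obtain

$$\sum_{j\ge1}\frac{|\Psi_j|\sqrt{j+N}}j\le CN^{3/2}(2/e)^{c_1N}H+CNH\left(\sum_{j>c_1N}\frac{j+N}{j^2(N^2+j^2)}\right)^{1/2}\le CH.\tag{8}$$

Let $g_j=-\lambda^j\Psi_j/j$ for $j\ge1$. Choose $g_0$ so that $g_\infty(z)=\sum_{j\ge0}g_jz^j$ equals $\log r$ at $z=r$. Since $g_\infty'(z)=(1-\Psi(\lambda z))/z$, for $r\le z\le1$ we have

$$\log z-g_\infty(z)=\int_{r'}^{\lambda z}\frac{\Psi(t)}t\,dt=\frac1{N\Phi(0)}\int_{r'}^{\lambda z}\frac{1-t}{t\,\tau'(t)}\,d\sin(N\tau(t)).$$

By (7), the function $(1-t)/(t\tau'(t))$ is a product of bounded monotone functions on $[r',1]$, so it has bounded variation. Integration by parts bounds the right-hand side by $Ce^{-\theta'N}/N$ in absolute value.

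Finally, let $g$ be the truncation of $g_\infty$ at degree $d$. On $[r,1]$ the discarded terms total at most

$$\sum_{j>d}\frac{4He^{-\eta j}}j\le\frac{4He^{-\eta d}}{\eta d}\le\frac{4He^{-N}}N\le\frac{4e^{-\theta'N}}N.$$

This proves the first claim, and (8) proves the second. □

For Proposition 2 we need van der Corput's lemma [23, Ch. VIII, Proposition 2]: if $\Lambda$ is real and smooth with $|\Lambda''|\ge\lambda>0$ on an interval, then the integral of $e^{i\Lambda}$ over that interval has modulus at most $8\lambda^{-1/2}$.

**Lemma 2.** *Let $h$ be a complex function with a bounded continuous derivative on $(0,2\pi)$, and suppose that $h(\pi)=0$. For every real $j$,*

$$\left|\int_0^{2\pi}h(\phi)\,e^{ij\phi-N\psi(e^{i\phi})}\,d\phi\right|\le C\,\|h'\|_\infty\frac{e^{-\pi N/4}}{\sqrt N}.$$

*Proof:* Write $\psi(e^{i\phi})=\pi/4+i\chi(\phi)$ with $\chi$ real. By (7), $\chi'$ has constant sign, and its modulus is

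$$\nu(\phi)=\frac{1-r}{2\,|1-e^{i\phi}|\,|1-re^{i\phi}|}\ge c.$$

For $0<\phi<\pi$,

$$-\frac{\nu'(\phi)}{\nu(\phi)}=\frac12\cot\frac\phi2+\frac{r\sin\phi}{|1-re^{i\phi}|^2}\ge\frac{\pi-\phi}4.$$

Thus $|\chi''|\ge c(\pi-\phi)$ throughout $(0,\phi)$. By van der Corput's lemma, the function $I(\phi)=\int_0^\phi e^{i(jt-N\chi(t))}dt$ satisfies

$$|I(\phi)|\le C\bigl(N(\pi-\phi)\bigr)^{-1/2}.$$

Since $I(0)=h(\pi)=0$, we get $|\int_0^\pi h\,dI|=|\int_0^\pi h'I\,d\phi|\le C\|h'\|_\infty N^{-1/2}$. The interval $(\pi,2\pi)$ is handled symmetrically, because $\nu(2\pi-\phi)=\nu(\phi)$. □

*Proof of Proposition 2:* Let $h$ be analytic near the closed unit disc, except possibly for a simple pole at $0$. Apply the residue theorem to $he^{-N\psi}$ on $\Omega$. Small arcs around $r$ and $1$ contribute nothing in the limit, since $|e^{-N\psi}|\le1$. The jump of $e^{-N\psi}$ across the slit is $2i\sin(N\tau)$. Therefore

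$$\int_r^1h(t)\sin(N\tau(t))\,dt=\pi e^{-\theta N}\operatorname{Res}_0h-\frac1{2i}\oint_{|z|=1}h(z)e^{-N\psi(z)}\,dz.\tag{9}$$

Define

$$F(t)=\frac{(1-t^2)\sin(N\tau(t))}N.$$

This function vanishes at both ends of $[r,1]$, and (7) shows that $\int_r^1|F'|\le C_2$ for a constant $C_2$. Let $\Delta$ be the image of $dF/C_2$ under $t\mapsto\hat ct$. It has mass zero and total variation at most one.

Integration by parts and (9) give

$$\int_r^1\log t\,dF=-\frac1N\int_r^1\frac{1-t^2}t\sin(N\tau)\,dt=-\frac{\pi e^{-\theta N}+O(e^{-\pi N/4})}N.$$

Since $\theta<\pi/4$, this proves (2).

Next let $h_j(z)=z^je^{-\hat cz}$. The same two steps give

$$\int_r^1h_j\,dF=\frac1{2iN}\oint h_j'(z)(1-z^2)e^{-N\psi}\,dz.\tag{10}$$

Here $h_j'(z)=z^{j-1}(j-\hat cz)e^{-\hat cz}$, and $1-z^2$ vanishes at $z=-1$. Lemma 2 bounds (10) by $C(j+1)N^{-3/2}e^{-\pi N/4}$.

We may also integrate (10) by parts around the circle. There is no boundary term, because $1-z^2$ vanishes at $z=1$. The result is

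$$\int_r^1h_j\,dF=\frac1{2i}\oint z^je^{-\hat cz}\left[\frac{2z}N+(1-z^2)\psi'(z)\right]e^{-N\psi}\,dz.$$

The first term in brackets contributes $O(e^{-\pi N/4}/N)$. By (7), the second equals

$$-\frac{(1-r)(1+z)}{2(1-rz)\sqrt{\omega(z)}}.$$

It vanishes at $z=-1$, and its derivative along the circle is bounded for $0<\phi<2\pi$ because $|\omega|=1$ there. By Lemma 2 it contributes $O(e^{-\pi N/4}/\sqrt N)$, uniformly in $j$. The two bounds on (10) together give (3). □

## Appendix B: The Lower Bound

*Proof of Proposition 3:* Let $\gamma=n^{-1/3}$, $\ell=(\hat c-\check c_n)/4$, and $\bar x=\int x\,d\mu$. The two atoms of $\mu$ ensure that $\bar x\pm\ell\in[\check c_n,\hat c]$. Take $k=\lceil(1+\gamma)n/\bar x\rceil$ and $A=\{1,\dots,k\}$.

Independently for each $a$, draw a uniform sign $U_a$, then $x_a$ from the probability measure $\mu+vU_a\Delta/4$, and then a Poisson variable $Z_a$ with mean $x_a$. The pair $(Z_a,U_a)$ has law $P_v$. Put

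$$y_a=\bar x+\ell U_a,\qquad p(a)=\frac{x_a}{\sum_bx_b},\qquad q(a)=\frac{y_a}{\sum_by_b}.$$

The test terminal computes $q$ from $\mathbf U$ and draws $\mathbf Y$. The training terminal lists $Z_a$ copies of each $a$ in uniformly random order and takes the first $n$ entries as $\mathbf X$. If the list is too short, it uses a fixed string. Conditional on $(x_a,U_a)_{a\in A}$ and on $\sum_aZ_a\ge n$, the strings are independent and i.i.d. from $p$ and $q$.

Each of $\sum x_a$, $\sum y_a$, and $\sum Z_a$ has mean $(1+\gamma)n+O(1)$ and variance $O(n)$. By Chebyshev's inequality, all three lie in $[n,(1+2\gamma)n]$ with probability $1-O(\gamma)$. On that event $(A,p,q)\in\mathcal M_n$.

Chebyshev's inequality also applies to the sums of $y_a\log x_a$ and of $y_a\log y_a$, and to $\xi$ given $(p,q)$. It shows that, with probability $1-O(\gamma)$, both $\sum_aq(a)\log(np(a))$ and $\xi$ are within $C\gamma$ of

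$$\frac{E[y_1\log x_1]}{\bar x}=\int\log x\,d\mu+\frac{v\ell}{4\bar x}\int\log x\,d\Delta,$$

while $\sum_aq(a)\log(nq(a))$ is within $C\gamma$ of a number that does not depend on $v$.

Either target is therefore concentrated within $C\gamma$ of a value that moves by $\ell\Gamma/(4\bar x)$ when $v$ changes. Since $\gamma=o(\Gamma)$, comparing the protocol's output with the midpoint identifies $v$ with error probability at most $1/4+O(\gamma)$, provided that the constant in the accuracy is small enough. □

The following single-letter inequality is the main step toward Proposition 4. For the rest of this appendix, $C$ denotes an absolute constant.

**Lemma 3.** *Let $f,s,\sigma$ satisfy the three displayed conditions of Proposition 4, and let $(Z,U)$ have law $P_1$. Let $T$ be discrete. Suppose that for every $t$, the law of $(Z,U)$ given $T=t$ is $P_1(j,u)$ times a nonnegative function of $j$ times a nonnegative function of $u$. Then*

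$$I(Z;U)-I(Z;U|T)\le C\sigma^2\,I(Z,U;T).$$

*Proof:* Write the conditional law as

$$Q_t(j,u)=\alpha_1(j)\,\alpha_2(u)\,\frac{1+us(j)}h,$$

where $\alpha_1$ and $\alpha_2$ are probability vectors that depend on $t$. Put

$$m=E_{\alpha_1}[s],\qquad w=E_{\alpha_1}[s^2],\qquad b=E_{\alpha_2}[U].$$

Then $h=1+mb\in[3/4,5/4]$ and $w\le1/16$. The corresponding moments under $Q_t$ satisfy

$$\tilde m=\frac{m+bw}h,\qquad \tilde w\ge\frac35w,\qquad \tilde b=\frac{b+m}h.\tag{11}$$

The quantity to be bounded equals $I(U;T)-I(U;T|Z)$. This is the average over $t$ of

$$E_{Q_t}\left[\log\frac{Q_t(U)}{P_1(U)}-\log\frac{Q_t(U|Z)}{P_1(U|Z)}\right]=E_{Q_t}\left[\log\frac{(1+mU)(1+bs(Z))}h\right].$$

Applying $\log y\le y-1$ to each of the three factors bounds this by

$$m\tilde b+b\tilde m+\frac1h-1=\frac{mb}h+\frac{m^2+b^2w}h.$$

The term $mb/h$ equals $E_{Q_t}[Us/(1+Us)]$. Its average over $t$ is therefore $E_{P_1}[Us/(1+Us)]=E_{P_0}[Us]=0$.

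From (11), we have $m(1-w)=h(\tilde m-\tilde bw)$ and $b=h\tilde b-m$. Consequently

$$\frac{m^2+b^2w}h\le C\,(\tilde m^2+\tilde b^2\tilde w).$$

Let $D_t=D(Q_t\|P_1)$. Pinsker's inequality gives $\tilde b^2\le\min(1,2D_t)$. The variational inequality

$$E_{Q_t}[\varphi]\le D_t+\log E_{P_1}[e^\varphi]$$

with $\varphi=s^2/\sigma^2$ gives $\tilde w\le\sigma^2(D_t+\log2)$. Hence $\tilde b^2\tilde w\le C\sigma^2D_t$.

The assumptions on $s$ imply $E_f[e^{\lambda s}]\le e^{C\lambda^2\sigma^2}$ for all real $\lambda$ [24, Proposition 2.5.2]. Taking $\varphi=\lambda s$ and optimizing over $\lambda$ gives $\tilde m^2\le C\sigma^2D_t$. The average of $D_t$ is $I(Z,U;T)$, which completes the proof. □

*Proof of Proposition 4:* By convexity we may fix all of the protocol's randomness. The transcript $\Pi$ then takes at most $2^B$ values, and each value corresponds to a product of a set of $\mathbf Z$'s and a set of $\mathbf U$'s. All mutual informations below are computed under $P_1$.

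Under $P_0$, the vectors $\mathbf Z$ and $\mathbf U$ remain independent given $\Pi$. The conditional divergence between the two input laws given $\Pi$ is therefore at least $I(\mathbf Z;\mathbf U|\Pi)$. The chain rule for divergence yields

$$D(P_1^\Pi\|P_0^\Pi)\le I(\mathbf Z;\mathbf U)-I(\mathbf Z;\mathbf U|\Pi).$$

Let $T_a=(\Pi,Z_{<a},U_{>a})$. Then

$$I(\mathbf Z;\mathbf U|\Pi)=\sum_{a,b}I(Z_a;U_b|\Pi,Z_{<a},U_{>b})\ge\sum_aI(Z_a;U_a|T_a).$$

Thus $D(P_1^\Pi\|P_0^\Pi)\le\sum_aR_a$, where $R_a=I(Z_a;U_a)-I(Z_a;U_a|T_a)$.

Given $(Z_{<a},U_{>a})$, the three blocks $U_{<a}$, $Z_{>a}$, and $(Z_a,U_a)$ are independent. Averaging the indicator of a product set over the first two blocks gives a function of $Z_a$ times a function of $U_a$. Lemma 3 therefore applies, and

$$R_a\le C\sigma^2I(Z_a,U_a;T_a)=C\sigma^2\bigl[R_a+I(Z_a;T_a|U_a)+I(U_a;T_a|Z_a)\bigr].\tag{12}$$

Because the pairs are independent,

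$$I(Z_a;T_a|U_a)\le I(Z_a;\Pi,U_{<a}\,|\,Z_{<a},U_{\ge a})=I(Z_a;\Pi\,|\,Z_{<a},\mathbf U).$$

The right-hand sides sum to $I(\mathbf Z;\Pi|\mathbf U)\le B\log2$. In the same way, $\sum_aI(U_a;T_a|Z_a)\le B\log2$. When $C\sigma^2\le1/2$, summing (12) gives $\sum_aR_a\le4C\sigma^2B\log2$. □

## Appendix C: The Training Summary

For a polynomial $g$, write $e(g)=\max_{[r,1]}|g-\log|$ and $\|g\|_1=\sum_{j\ge1}|g_j|$.

**Lemma 4.** *Let $1\le d\le n/4$.*

(a) *For $1\le j\le d+1$, we have $E[w_{j,a}^2]\le(Cj)^j$, and $\operatorname{Cov}(w_{j,a},w_{j,b})\le0$ for $a\ne b$.*

(b) *If $g$ has degree at most $d$, then $E|\tilde\xi-\xi|$ and $E|\tilde\zeta-\zeta|$ are at most $e(g)+\|g\|_1\sqrt{(Cd)^d/n}$.*

(c) *$E|\zeta-\xi-D(q\|p)|\le C/\sqrt n$.*

*Proof:* The moment bound in (a) follows from the identity

$$(K)_j^2=\sum_{i=0}^j\binom ji^2i!\,(K)_{2j-i},$$

together with $E[(K_a)_i]\le\hat c^{\,i}$ and $n^j/(n)_j\le2^j$. For $a\ne b$,

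$$E[w_{j,a}w_{j,b}]=\frac{(n)_{2j}}{(n)_j^2}\,z_a^jz_b^j\le z_a^jz_b^j.$$

For (b), note that $E[\tilde\xi|\mathbf Y]=\log\hat c+n^{-1}\sum_aM_ag(z_a)$, which is within $e(g)$ of $\xi$. By (a),

$$E[\operatorname{Var}(S_j|\mathbf Y)]\le\frac{(Cj)^j}{n^2}\sum_aE[M_a^2]\le\frac{(Cd)^d}n.$$

The triangle inequality gives the bound for $\tilde\xi$. Likewise, $E[\tilde\zeta]=\log\hat c+\sum_aq(a)g(nq(a)/\hat c)$ is within $e(g)$ of $\zeta$. Part (a), applied to $\mathbf Y$, shows that $n^{-1}\sum_aw'_{j+1,a}$ has variance at most $(Cd)^d/n$.

Finally, $D(q\|p)=\zeta-E[\xi]$, and $\xi$ is an average of $n$ bounded i.i.d. variables. This gives (c). □

*Proof of Theorem 2:* Recall that $\beta(N)=B$, so $N\le\log B\le CN$. Take

$$\eta=\max\left(\frac1N,\ C_3\frac{N\log N}{\log n}\right).$$

Then $d\le N^2+1$ and $\log(B(Cd)^d)\le C(N/\eta)\log N$. We fix $C_3$ large enough that

$$n\ge B\,(Cd)^d\tag{13}$$

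holds for the constant in Lemma 4. If the constant in the hypothesis of the theorem is small enough, then $\eta\le1/2$, so Proposition 1 applies. Put $\epsilon_0=e^{(\eta-\theta)N}/N$. We have

$$e(g)\le C\epsilon_0,\qquad G\sqrt{\frac{\log N}B}\le C\epsilon_0,\qquad \frac1{\sqrt B}\le\epsilon_0.\tag{14}$$

Consider first the length of the summary before it is cut off. By Lemma 4(a) and (13), $E[W_j^2]\le C$. Each integer $\lfloor BW_j\rfloor$ thus costs at most $C\log B$ bits on average. Messages for index $j$ are sent only when $W_j\ge1/B$, and in that case

$$n\sum_a\pi_a^2\le\frac{B^2}n\sum_aw_{j,a}^2.$$

By Lemma 1, Lemma 4(a), and Jensen's inequality, each such message has expected length at most $C\log(B^2(Cj)^j)\le C(j+N)\log N$. The expected total length is therefore at most

$$Cd\log B+C\sum_jm_j(j+N)\log N\le Cc_0B+CN^4\log N.$$

This is at most $B/10$ if $c_0$ is small and $B$ is large. The cutoff then has an effect with probability at most $1/10$.

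Next consider the error without the cutoff. Given $(\mathbf X,\mathbf Y)$, the variables $\hat S_j$ are independent. If $W_j=0$, then $\hat S_j=S_j=0$. Otherwise $S_j=W_j\sum_a\pi_aM_a$, and by Lemma 1 the conditional bias and variance of $\hat S_j$ are at most

$$\frac1B\sum_a\pi_aM_a\qquad\text{and}\qquad\frac{W_j^2}{m_j}\left(\sum_a\pi_aM_a^2+\frac1n\sum_aM_a^2\right).$$

Since $\mathbf Y$ is independent of $\mathbf X$, these have expectations at most $C/B$ and $C/m_j$. Hence

$$E|\hat\xi-\tilde\xi|\le\frac{CG}B+C\left(\sum_j\frac{g_j^2}{m_j}\right)^{1/2}\le\frac{CG}B+CG\sqrt{\frac{\log N}{c_0B}}\le C\epsilon_0.$$

By Lemma 4, (13), and (14), the estimates $\hat\xi$ and $\tilde\zeta-\hat\xi$ have mean absolute error at most $C\epsilon_0$ for their respective targets. Markov's inequality and the bound on the cutoff probability show that the protocol has accuracy $C\epsilon_0$. Finally, (1) gives

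$$\epsilon_0\le C\,\delta(B)\exp\left(C_3\frac{N^2\log N}{\log n}\right).\qquad\square$$

## Appendix D: The Test Summary

**Lemma 5.** *For any reverse $B$-bit protocol for the testing problem (5), the divergence of the output law under $P_1$ from that under $P_0$ is at most $2B\,E_f[s^2]$.*

*Proof:* Fix the randomness, so that $\Pi$ is a function of $\mathbf U$. The marginals of $\Pi$ and $\mathbf Z$ are the same under both hypotheses, and the two are independent under $P_0$. The divergence is therefore at most

$$I(\Pi;\mathbf Z)=\sum_aI(\Pi,Z_{<a};Z_a)\le\sum_aI(\Pi,U_{<a};Z_a),$$

computed under $P_1$. The inequality holds because $Z_{<a}$ is generated from $U_{<a}$ by independent noise.

Given $(\Pi,U_{<a})$, the law of $Z_a$ is $f(1+b_as)$, where $b_a=E[U_a|\Pi,U_{<a}]$. Bounding divergence by $\chi^2$ divergence shows that the $a$th term is at most $E[b_a^2]\,E_f[s^2]$. By Pinsker's inequality, $\sum_aE[b_a^2]\le2I(\mathbf U;\Pi)\le2B$. □

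*Proof of Theorem 3:* Parametrize $[r,1]$ by

$$z(\phi)=\frac{1+r}2+\frac{1-r}2\cos\phi.$$

This function is a constant multiple of $|1+\rho^{-1}e^{i\phi}|^2$, so

$$\log z(\phi)=\text{const}+2\sum_{j\ge1}\frac{(-1)^{j+1}}{j\rho^j}\cos j\phi.\tag{15}$$

Fix $\alpha\in(0,1)$. In this proof, how large $B$ must be may depend on $\alpha$.

For the upper bound, let $d=\lfloor(1-\alpha)\log B/\log\log B\rfloor$. Truncating (15) at $j=d$ gives a polynomial $g(z)$ with $e(g)\le C\rho^{-d}$. The three-term recurrence for Chebyshev polynomials gives $\|g\|_1\le C^d$.

The test terminal sends $\lceil cB\rceil$ independent messages from Lemma 1 with $\pi_a=M_a/n$. Each has expected length at most $C$. It also sends $\tilde\zeta$ to precision $1/B$, after clipping it to the interval $[\log\check c,\log\hat c]$, which contains $\zeta$. For small $c$, the total length exceeds $B$ with probability at most $1/10$, in which case the message is cut off.

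The training terminal decodes with $v_a=\sum_{j\ge1}g_jw_{j,a}$. By Lemma 4(a), $E[v_a^2]\le(Cd)^d$. Without the cutoff, averaging the decoded values thus recovers $\tilde\xi$ with mean square error at most $(Cd)^d/B$. Since $n\ge B$, Lemma 4 and Markov's inequality give

$$\varepsilon^{\leftarrow}(n,B)\le C\rho^{-d}+\sqrt{(Cd)^d/B}=C\rho^{-d}+B^{-\alpha/2+o(1)}.$$

The first term dominates for large $B$.

For the lower bound, let $d=\lceil(1+\alpha)\log B/\log\log B\rceil$, and form $z(\phi)$ with $\check c_n/\hat c$ in place of $r$. This changes $\rho$ by $O(n^{-1/3})$. Let $\Delta$ be the image under $\phi\mapsto\hat cz(\phi)$ of the signed measure on $[0,2\pi]$ with density $\cos(d\phi)/(2\pi)$. By (15),

$$\Gamma\ge c\,\rho^{-d}/d=B^{-o(1)},$$

so $\Gamma\ge n^{-1/4}$ for large $B$. By (4),

$$E_f[s^2]\le C\sum_{j\ge0}\frac1{j!\,\hat c^{\,j}}\left(\int x^je^{-x}\,d\Delta\right)^2=C\iint e^{xy/\hat c-x-y}\,d\Delta(x)\,d\Delta(y).$$

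The double integral is the $(d,d)$ Fourier coefficient of an entire function of two angles that is even and periodic in each. Shift both contours by $\frac12\log d$ in the imaginary direction in which the Fourier exponentials decay. On the new contours $|x|,|y|\le C\sqrt d$, so the coefficient is at most $e^{Cd}d^{-d}=B^{-1-\alpha+o(1)}$.

By Lemma 5 and Pinsker's inequality, no reverse $B$-bit protocol solves the testing problem with error probability $0.3$ once $B$ is large. Proposition 3 then gives $\varepsilon^{\leftarrow}(n,B)\ge c\,\rho^{-d}/d$. Letting $\alpha$ tend to zero in the two bounds completes the proof. □
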